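# Event-Triggered Estimation of Unstable Linear Systems: Exponential Lower Bounds for the Molin–Hirche Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This report asks how many iterations are needed by the alternating design of event-trigger and estimator due to Molin and Hirche. For scalar linear systems with symmetric unimodal densities, their main theorem states that the algorithm converges to the optimal design. We show that, for every unstable system, this cannot be strengthened to an iteration bound that is polynomial in the horizon and the inverse accuracy. With triangular noise and any fixed, sufficiently large communication penalty, a suitable initialization keeps the cost per stage at least $\eta$ above the optimum for $\exp(c\eta^{-2/9})$ iterations, for all small $\eta$ and all horizons $N\ge\eta^{-2/9}$. For Gaussian noise the bound is $\exp(\eta^{-c})$, with a penalty that is polylogarithmic in $1/\eta$. Starting from the linear predictor does not avoid the effect. In an example with system parameter $5$ and a skewed log-concave initial density of width $1/\varepsilon\ge CN^{3/2}$, the algorithm then needs $\Theta(5^N\varepsilon^{-2})$ iterations to halve its excess cost.

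## 1 INTRODUCTION

An event-triggered sensor conveys information also when it stays silent. The best estimator therefore depends on the event-trigger, and vice versa. For scalar linear systems with Gaussian noise, Lipsa and Martins [3] showed that a linear predictor and a symmetric threshold rule are jointly optimal; see [4] for related results. Molin and Hirche [1], [2] proposed an algorithm for arbitrary densities, which alternates between dynamic programming for the trigger and conditional means for the estimator. For symmetric unimodal densities, their main theorem states that the linear predictor is a globally asymptotically stable fixpoint. The Lyapunov argument in [1] gives no rate.

The procedure is a dynamic relative of Lloyd's method for quantization. On the line, Lloyd's method converges geometrically under log-concavity assumptions [5]. For finite point sets, a superpolynomial lower bound on its number of iterations was found in [6], and Vattani [7] obtained an exponential bound in the plane from a chain of gadgets of geometrically growing size. These lower bounds use specially arranged data. We are not aware of a previous lower bound for the algorithm of [1]. Here the densities are log-concave, and the geometrically growing scales are produced by the plant itself.

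This report makes two contributions. First, for every unstable plant, with triangular or Gaussian noise and a suitable penalty, we construct initializations from which the *cost per stage* needs exponentially many iterations to approach the optimum. This may be unexpected. A silence of length $n$ has probability $O(|a|^{-n})$, so silences much longer than $\log(1/\eta)$ do not matter for the cost at accuracy $\eta$. Nevertheless, the estimates for far longer silences hold the relevant estimates in place. The reason is that the estimates for consecutive lengths pull on each other with nearly equal and opposite forces, like the links of a chain.

Second, we give an explicit example with a skewed initial density in which the algorithm starts from the linear predictor. We determine the number of iterations up to a constant factor. In this example a time-out removes the exponential dependence on the horizon.

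Section 2 recalls the model and the algorithm. Section 3 analyzes one iteration and states the main theorem, whose proof is in the appendix. Section 4 treats the example.

**Notation.** We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. An even function is *unimodal* if it is non-increasing on $[0,\infty)$. We use the classical fact that a convolution of non-negative, integrable, even unimodal functions is even and unimodal [8]. The letters $c,C$ denote positive constants.

## 2 PROBLEM FORMULATION

Consider the process

$$x_{k+1}=ax_k+w_k,\qquad |a|>1. \tag{1}$$

The $w_k$ are i.i.d. and independent of $x_0$. Their density $\phi$ is either *triangular*, $\phi(w)=(1-|w|)^+$, or *standard Gaussian*. In both cases $\phi$ is even, unimodal, bounded by $1$ and $1$-Lipschitz.

The event-trigger $f$ sets $\delta_k=1$ if $x_k$ is transmitted and $\delta_k=0$ otherwise. Let $\tau_k$ be the last transmission time before $k$, or $-1$ if there is none. The error of the linear predictor obeys $e_{k+1}=(1-\delta_k)ae_k+w_k$, with $e_0=w_{-1}=x_0-\mathsf E x_0$. During silence the estimator adds a bias $\alpha_{k,\tau_k}$ to the linear prediction. As in [1], the cost with penalty $\lambda>0$ is

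$$J(f,\alpha)=\mathsf E\sum_{k=0}^{N-1}\Big[(1-\delta_k)|e_k-\alpha_{k,\tau_k}|^2+\lambda\delta_k\Big]. \tag{2}$$

Put $J(\alpha)=\min_fJ(f,\alpha)$ and $J^*=\inf_\alpha J(\alpha)$.

**Algorithm 1** [1]. Given $\alpha^i$, compute the optimal trigger $f^i$ by dynamic programming. Then let $\alpha^{i+1}_{k,\tau}$ be the mean of $e_k$ under $f^i$ after a restart at time $\tau$, conditioned on $\delta_{\tau+1}=\dots=\delta_k=0$.

To make the algorithm well defined, we transmit at ties and leave an entry unchanged if its conditioning event has probability zero. The Lyapunov function of [1] is $V(\alpha)=\max_{k,\tau}|\alpha_{k,\tau}|/|a|^k$.

We call the silence following time $\tau$ *run $\tau$*, and we call $n=k-\tau-1$ its *age* at time $k$. Within a given run, write $\alpha_n=\alpha_{\tau+1+n,\tau}$ and

$$S_0=w_\tau,\qquad S_n=aS_{n-1}+w_{\tau+n},\qquad y_n=S_n-\alpha_n,\qquad b_n=\alpha_n-a\alpha_{n-1}.$$

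Thus $y_n=ay_{n-1}+w_{\tau+n}-b_n$. The density of $S_n$ is denoted by $\phi_n$. Multiplying $S_n$ and $\alpha_n$ by $(-1)^n$ replaces $a$ by $-a$, so we assume $a>1$ in all proofs.

## 3 SLOW CONVERGENCE OF THE JOINT DESIGN

### 3.1 Preliminaries

We first write the trigger design as a stopping problem. Fix $\alpha$ and put $c_N=0$. For $-1\le\tau<N$, dynamic programming gives

$$c_\tau=\lambda+\min_T\mathsf E\Big[\sum_{n<T-\tau-1}y_n^2+c_T\Big],\qquad J(\alpha)=c_{-1}-\lambda. \tag{3}$$

Here $T\in\{\tau+1,\dots,N\}$ is the next transmission time, with $T=N$ if there is none. Let $\rho_k=c_k-c_{k+1}$, and in run $\tau$ let $r_n=\rho_{\tau+1+n}$. Telescoping yields

$$\rho_\tau=\lambda-G(r,\alpha),\qquad G(r,\alpha)=\max_T\mathsf E\sum_{n<T-\tau-1}(r_n-y_n^2). \tag{4}$$

This problem is solved by the recursion

$$Q_n(y)=r_n-y^2+\mathsf E\,Q_{n+1}^+(ay+w-b_{n+1}), \tag{5}$$

where the last term is absent at the final age. We have $G=\mathsf E Q_0^+(y_0)$, and the trigger is silent on $I_n=\{Q_n>0\}$. With $A_n=\{y_j\in I_j\text{ for all }j\le n\}$, one iteration of Algorithm 1 is

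$$\alpha_n\leftarrow\alpha_n+m_n,\qquad m_n=\mathsf E[y_n\mid A_n].$$

We will use the two bounds

$$G(r,\alpha)\le\sum_n\mathsf E(r_n-y_n^2)^+,\qquad \mathsf E(r_n-y_n^2)^+\le\mathsf E(r_n-S_n^2)^+. \tag{6}$$

The first always holds. The second holds when $S_0$ has density $\phi$, since $\phi_n$ is then even and unimodal.

Let $\bar c,\bar\rho,\bar r$ be the quantities belonging to $\alpha\equiv0$. If $T$ is optimal in (3), then writing $c_T=\bar c_T+(c_T-\bar c_T)$ gives

$$c_\tau-\bar c_\tau\ge G(\bar r,0)-G(\bar r,\alpha)+\mathsf E[c_T-\bar c_T]. \tag{7}$$

**Lemma 1.** *Let $R^2=\lambda+2\lambda^{3/2}a/(a-1)$. For every $\alpha$ we have $Q_n(y)\le R^2-y^2$. Consequently $I_n\subset[-R,R]$, $|m_n|\le R$ and $|\rho_k|\le R^2$.*

*Proof.* Since $G\ge0$, we have $\rho_k\le\lambda$. Given $y_n$, the density of $y_{n+j}$ is at most $a^{1-j}$. The last term of (5) is therefore at most $\sum_{j\ge1}\lambda\cdot2\sqrt\lambda\,a^{1-j}$. The other claims follow from this bound and (4). ∎

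The next lemma is the reflection argument from the appendix of [1], applied to a single run.

**Lemma 2.** *Let $S_0$ have density $\phi$, and let $\varepsilon\ge0$. If $|\alpha_n|\le\varepsilon a^n$ at all ages of the run, then this remains true after an iteration.*

*Proof.* Call $q$ *left-heavy about $z$* if $q(z+u)\le q(z-u)$ for all $u\ge0$. This property is preserved by sums, by non-decreasing transformations and by products of non-negative functions. It is also preserved by convolution with $\phi$, because

$$(q*\phi)(z-u)-(q*\phi)(z+u)=\int_0^\infty[q(z-v)-q(z+v)]\,[\phi(u-v)-\phi(u+v)]\,dv.$$

Backward induction in (5) shows that $s\mapsto Q_n(s-\alpha_n)$ is left-heavy about $\varepsilon a^n$. So is the indicator of the set on which it is positive. Forward induction shows the same for the density of $S_n$ restricted to $A_n$. Hence $\mathsf E[S_n\mid A_n]\le\varepsilon a^n$. The lower bound is symmetric. ∎

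### 3.2 Iterative procedure

We now compute $m_n$ when an error that has left the silence interval is unlikely to return to it. Let $t>0$ be small, and define $d$ by

$$\mathsf E\min\{(w+d)^-,1\}=t.$$

For triangular noise, $d=1-(6t)^{1/3}$, and we put $\gamma=5/3$. For Gaussian noise, $cd^{-2}e^{-d^2/2}\le t\le e^{-d^2/2}$, and we put $\gamma=1+a/(a^2+1)$.

All statements involving $t$ are for sufficiently small $t$. For triangular noise, constants in $O(\cdot)$ may depend on $a$ and $\lambda$. For Gaussian noise, $\lambda$ will depend on $t$, and **$O(x)$ means a quantity bounded by $C\log^C(1/t)\,x$**, with $C$ depending only on $a$. Constants in conclusions may depend on those in hypotheses. They never depend on the horizon, the run, the age, the iteration, or the parameters $\varepsilon,n_0,M$ introduced below.

**Lemma 3.** *Let $d'=d-O(t)$, $U_0=0$, $U_j=aU_{j-1}+w_j+d'$ and $\kappa_j=\mathsf E\min\{U_j^-,1\}$. Then*

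$$\mathsf P(w<-d')=O(t^{\gamma-1}),\qquad\kappa_1=O(t),\qquad\sum_{2\le j\le t^{1-\gamma}}\kappa_j=O(t^\gamma).$$

*Proof.* In the triangular case, put $\omega=1-d'=O(t^{1/3})$. The event $U_j<0$ implies $\sum_{l\le j}a^{-l}(w_l+1)<\omega/(a-1)$. All summands are non-negative, so $w_l+1=O(\omega)$ for $l\le\min\{j,4\}$. Thus $\mathsf P(U_j<0)=O(\omega^{2\min\{j,4\}})$. Moreover, $U_1^-$ and $U_2^-$ are $O(\omega)$. It follows that $\kappa_1=O(\omega^3)$, $\kappa_2=O(\omega^5)$, $\kappa_3=O(\omega^6)$, and $\kappa_j=O(\omega^8)$ for $j\ge4$. These bounds give the claims.

In the Gaussian case, $\kappa_1\le\mathsf P(w<-d')=O(t)$. For $j\ge2$,

$$\frac{(\mathsf EU_j)^2}{\operatorname{Var}U_j}=d'^2\,\frac{(a+1)(a^j-1)}{(a-1)(a^j+1)}\ge(2\gamma-1)d'^2.$$

Hence $\kappa_j\le\mathsf P(U_j<0)=O(t^{2\gamma-1})$. ∎

Fix $0<\varepsilon\le t$, integers $0\le n_0\le M\le t^{1-\gamma}$, and thresholds $\theta_0,\dots,\theta_M$ with $1/3\le\theta_n=O(1)$. In the triangular case we require $a\theta_{n-1}-\theta_n\ge1$. In the Gaussian case we require $\theta_n=3d/(a-1)$ and $\lambda=O(1)$. For $1\le n\le M$, define

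$$h_n(z)=\mathsf E\big(\theta_n^2-(z+w)^2\big)^+,\qquad g_n(b)=h_n(a\theta_{n-1}-b)-h_n(a\theta_{n-1}+b). \tag{8}$$

Put $g_0=g_{M+1}=h_{M+1}=0$. Since $h_n$ is even and unimodal, $g_n$ is odd and is non-negative on $[0,\infty)$. By Lemma 3, in the region $|z|\ge\theta_n+d-O(t)$,

$$h_n(z)=O(t),\quad\text{and }h_n\text{ is }O(t^{\gamma-1})\text{-Lipschitz in }z\text{ and }\theta_n. \tag{9}$$

We consider a run that satisfies the following hypotheses.

- **(H1)** $r_n=\theta_n^2+O(t)$ for $n\le M$.
- **(H2)** Either $M$ is the final age, or $|b_{M+1}|\ge1/t$.
- **(H3)** For some $F>0$ and all $n\le M$, the density $\phi_n$ is $O(Fa^{-n})$, is $O(F\varepsilon a^{n_0-2n})$-Lipschitz, and satisfies $\phi_n(\alpha_n)\ge Fa^{-n}$.

**Lemma 4.** *Assume (H1)–(H3) and $|b_n|\le a\theta_{n-1}-\theta_n-d$ for $1\le n\le M$. Put $\sigma_n=t^\gamma+\varepsilon a^{n_0-n}$. Then, for $n_0\le n\le M$,*

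$$m_n=\frac{g_{n+1}(b_{n+1})-g_n(b_n)}{4\theta_n}+O(\sigma_n). \tag{10}$$

*In particular, $m_n=O(t)$.*

*Proof.* By (9), replacing every $\theta_j$ by $\sqrt{r_j}$ changes the main term by $O(t^\gamma)$. We may therefore assume $r_j=\theta_j^2$, with $d$ replaced by some $d'=d-O(t)$. The recursion for $y_j$ then gives

$$y_j\ge\theta_j\quad\Longrightarrow\quad y_{j+l}\ge\theta_{j+l}+U_l\qquad(j+l\le M), \tag{11}$$

where $U_l$ is formed from the intervening noise variables. The mirror image holds for $y_j\le-\theta_j$.

*The silence set.* By (H2), Lemma 1 and Chebyshev's inequality, the last term of (5) at age $M$ is $O(t^2)$ for $|y|\le R$. Iterating (5), the last term at any age $n\le M$ is, for $|y|\le R$, at least $h_{n+1}(ay-b_{n+1})$ and at most

$$\sum_{l=1}^{M-n}\mathsf E\big[(\theta_{n+l}^2-y_{n+l}^2)^+\mid y_n=y\big]+O(t^2).$$

The summand with $l=1$ equals the lower bound. For $|y|\ge\theta_n$, the $l$-th summand is $O(\kappa_l)$ by (11). Put $H_\pm=h_{n+1}(a\theta_n\mp b_{n+1})$. By Lemma 3 and (9), $Q_n(\pm(\theta_n+u))$ with $u\ge0$ can be positive only if $u=O(t)$. For such $u$,

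$$Q_n(\pm(\theta_n+u))=-2\theta_nu+H_\pm+O(t^\gamma).$$

Thus $I_n$ contains $(-\theta_n,\theta_n)$ and lies within distance $O(t)$ of it. Up to a set of measure $O(t^\gamma)$, it extends this interval by $H_+/(2\theta_n)$ on the right and by $H_-/(2\theta_n)$ on the left. For $n\ge n_0$, write $F_n=\phi_n(\alpha_n)$. Hypothesis (H3) gives

$$\mathsf P(y_n\in I_n)=F_n(2\theta_n+O(t)),\qquad \mathsf E[y_n;\,y_n\in I_n]=F_n\big(\tfrac12g_{n+1}(b_{n+1})+O(\sigma_n)\big). \tag{12}$$

*Paths that have already triggered.* To pass from $\{y_n\in I_n\}$ to $A_n$, we remove the paths with $y_{n-j}\notin I_{n-j}$ for some $j\ge1$. Given the last $j$ noise variables, the density of $y_n$ is at most $a^{-j}\sup\phi_{n-j}=O(F_n)$. After a further reduction of $d'$ by $O(t)$, (11) implies

$$\mathsf P(|y_{n-j}|\ge\theta_{n-j},\ y_n\in I_n)=O(F_n\kappa_j). \tag{13}$$

All $j\ge2$ together therefore contribute $O(F_nt^\gamma)$.

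For $j=1$, we may replace the removed event by $\mathcal H=\{|y_{n-1}|\ge\theta_{n-1},\ |y_n|<\theta_n\}$. Indeed, the two events differ only if the last noise variable satisfies $|w|\ge d-O(t)$ and one of $y_{n-1},y_n$ lies in a fixed set of measure $O(t)$. This has probability $O(F_nt^\gamma)$.

Given $w$, the density of $y_n$ at $y$ is $a^{-1}\phi_{n-1}((\alpha_n+y-w)/a)$. Its average over $w$ at $y=0$ is $F_n$. By (H3), it therefore equals $F_n(1+O(\sigma_n(1+|w|)))$ for $|y|\le\theta_n$. The condition $|y_{n-1}|\ge\theta_{n-1}$ means $y_n\ge Y_+$ or $y_n\le Y_-$, where $Y_\pm=\pm a\theta_{n-1}+w-b_n$. For every real $Y$,

$$\int_{-\theta_n}^{\theta_n}y\,\mathbf 1_{\{y\ge Y\}}\,dy=-\int_{-\theta_n}^{\theta_n}y\,\mathbf 1_{\{y\le Y\}}\,dy=\tfrac12(\theta_n^2-Y^2)^+.$$

Consequently $\mathsf E[y_n;\mathcal H]=F_n(\frac12g_n(b_n)+O(\sigma_n))$. Also $\mathsf P(\mathcal H)=O(F_nt)$ by (13). Subtracting from (12) and dividing proves (10). For $n=0$ there is nothing to remove. ∎

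The same quantity $g_n(b_n)$ enters the updates at ages $n-1$ and $n$ with opposite signs. It acts as the tension in a link between the two estimates. This structure yields a discrete maximum principle, which keeps the links from breaking.

**Lemma 5.** *There is $K=O(1)$, $K\ge1$, with the following property. If $\varepsilon\le t/K$ and $M\le t^{1-\gamma}/K$, there are numbers $B_1,\dots,B_M$, independent of $\alpha$, with*

$$0<B_n\le a\theta_{n-1}-\theta_n-d,\qquad g_n(B_n)\ge t/20,$$

*such that, whenever (H1)–(H3) hold and $|b_n|\le B_n$ for $1\le n\le M$, the next iterate satisfies $|b_n|\le B_n$ for $n_0<n\le M$.*

*Proof.* At $b=a\theta_{n-1}-\theta_n-d$, definition (8) gives

$$g_n(b)\ge\theta_n\big(t-\mathsf P(w<-d-\theta_n)\big)-\theta_n^2\,\mathsf P(w<\theta_n-a\theta_{n-1}).$$

Both probabilities vanish for triangular noise and are $O(t^{1+c})$ for Gaussian noise. Hence $g_n(b)\ge t/10$.

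Let $K_1\sigma_n$ bound the error in (10), and put $\mu=(a+1)/(a-1)$. Define $\hat g_n=t/20$ for $n\le n_0$ and

$$\hat g_{n+1}=\hat g_n+4\theta_n\mu K_1\sigma_n\qquad(n_0\le n\le M).$$

The increments sum to $O(Mt^\gamma+t^\gamma+\varepsilon)$. For a suitable $K$, all $\hat g_n$ are thus at most $t/10$. Let $B_n$ be the least positive solution of $g_n(B_n)=\hat g_n$. Then $|g_n|\le\hat g_n$ on $[-B_n,B_n]$.

The new value of $b_n$ is $b_n+m_n-am_{n-1}$. By (10), it is at most

$$b_n-\Big(\frac1{4\theta_n}+\frac a{4\theta_{n-1}}\Big)g_n(b_n)+\frac{\hat g_{n+1}}{4\theta_n}+\frac{a\hat g_{n-1}}{4\theta_{n-1}}+K_1(\sigma_n+a\sigma_{n-1}).$$

By (9), this expression increases with $b_n$ on $[-B_n,B_n]$. At $b_n=B_n$ it equals

$$B_n+K_1\big[(\mu+1)\sigma_n-a(\mu-1)\sigma_{n-1}\big].$$

This is at most $B_n$, because $a(\mu-1)=\mu+1$ and $\sigma_n\le\sigma_{n-1}$. The lower bound is symmetric. ∎

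### 3.3 Symmetric unimodal distributions

We now turn to the setting of the convergence theorem in [1].

**Theorem 1.** *Let $|a|>1$, and let $e_0$ have the same density as the noise.*

*(a) Let the noise be triangular. There is $\lambda_0(a)$ such that, for each $\lambda\ge\lambda_0(a)$, there are $c,\eta_0>0$ with the following property. For every $0<\eta\le\eta_0$ and every $N\ge\eta^{-2/9}$, some initialization with $V(\alpha^0)\le\eta^{1/4}$ gives*

$$J(\alpha^i)-J^*\ge\eta N\qquad\text{for all } i\le\exp(c\eta^{-2/9}).$$

*(b) Let the noise be standard Gaussian. There are $c,\eta_0>0$, depending only on $a$, such that for each $0<\eta\le\eta_0$ there is a penalty $\lambda\le\log^2(1/\eta)$ with the following property. For every $N\ge\eta^{-2/9}$, some initialization with $V(\alpha^0)\le\eta^{1/4}$ gives*

$$J(\alpha^i)-J^*\ge\eta N\qquad\text{for all } i\le\exp(\eta^{-c}).$$

The proof is given in the appendix. The initialization is $\alpha_n^0=\varepsilon a^n$ up to some age $M$, in the runs that begin in the first half of the horizon, and zero elsewhere. It describes a linear predictor that propagates a small offset $\varepsilon$.

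In part (a), the plant, the densities and the penalty are all fixed. Taking $N=\lceil\eta^{-2/9}\rceil$ shows that an accuracy of order $N^{-9/2}$ per stage can require $e^{cN}$ iterations.

## 4 EXPLICIT EXAMPLE

For skewed densities the linear predictor need not be optimal, and it is the natural starting point of the algorithm. Let $a=5$ and $\lambda=1$, and let the noise be triangular. Let $x_0$ have density $\varepsilon\chi(\varepsilon x)$, where

$$\chi(z)=\begin{cases}\frac13e^{z+1},&z\le-1,\\[2pt] \frac13e^{-(z+1)/2},&z\ge-1.\end{cases}$$

The density $\chi$ is log-concave, with mean $0$ and mode $-1$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, in this example, the following holds for all $N\ge1$ and $0<\varepsilon\le cN^{-3/2}$. We have $c\varepsilon\le J(0)-J^*\le C\varepsilon$. If Algorithm 1 starts at $\alpha^0\equiv0$, then the first $i$ with $J(\alpha^i)-J^*\le\frac12(J(0)-J^*)$ satisfies*

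$$c\,5^N\varepsilon^{-2}\le i\le C\,5^N\varepsilon^{-2}.$$

*Proof.* By Lemma 2, the biases of all runs $\tau\ge0$ remain zero. Hence the first run has $r_n=\bar\rho_n$ at every iteration.

We have $1/6\le\bar\rho_k\le1$ for $k\ge0$. Indeed, $\bar\rho_{N-1}=1$. For smaller $k$, $\bar\rho_k$ is the increase of an optimal cost when one stage is appended, and the last stage costs at least $\inf_y\mathsf E\min\{(y+w)^2,1\}=1/6$.

Put $\theta_n=\sqrt{\bar\rho_n}$. Then $a\theta_{n-1}-\theta_n\ge5/\sqrt6-1>1$. Without bias, an error that has left the threshold interval thus never returns, so $G(\bar r,0)=\sum_n\mathsf E(\bar r_n-S_n^2)^+$ in every run. By (6), (7) and backward induction, zero bias minimizes every $c_\tau$ with $\tau\ge0$. Writing $G(\alpha)=G(\bar r,\alpha)$ for the first run, we obtain

$$J(\alpha^i)-J^*=\sup G-G(\alpha^i).$$

Put $M=N-1$, $n_0=0$ and $\Lambda=\frac43\sum_{n\le M}\theta_n^3a^{-n}$. Note that $\Lambda$ lies between two positive constants. Since $|a^{-n}S_n-S_0|\le1/4$, we have

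$$\phi_n(s)=\varepsilon a^{-n}\big(\chi(\varepsilon a^{-n}s)+O(\varepsilon)\big),$$

and $\phi_n$ is $\varepsilon^2a^{-2n}$-Lipschitz. If all $|b_n|\le a$, then $a^{-n}\alpha_n=\alpha_0+O(1)$, and (6) gives

$$G(\alpha)\le\varepsilon\Lambda\big(\chi(\varepsilon\alpha_0)+O(\varepsilon)\big). \tag{14}$$

For $\alpha=0$ the matching lower bound holds. For arbitrary $\alpha$, (6) gives $G(\alpha)\le\varepsilon\Lambda\chi(-1)$.

*Invariance.* Take $F=\varepsilon\chi(0)/2$ and $t=K\varepsilon$, with $K$ from Lemma 5. The condition $M\le t^{-2/3}/K$ follows from $\varepsilon\le cN^{-3/2}$. Hypotheses (H1) and (H2) always hold. Suppose an iterate satisfies $|b_n|\le B_n$ for all $n$, as $\alpha^0$ does. Since $G$ does not decrease along the iteration, (14) implies $\chi(\varepsilon\alpha_0)\ge\chi(0)-O(\varepsilon)$, which gives (H3). By Lemma 5 and induction, the bounds $|b_n|\le B_n$ and (H3) hold at every iteration.

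Inequality (14) is then an equality, up to its error term, at every iterate. To see this, use the trigger that is silent while $|y_n|<\theta_n$. By (13), it falls short of the $n$-th term in the first bound of (6) by only $O(\varepsilon a^{-n}t)$.

*Upper bound.* Shifting every $\alpha_n$ by $sa^n$ leaves $b$ unchanged. The value of $G$ after this shift is

$$\Gamma(s)=\int\phi_0(\alpha_0+s+y)\,Q_0^+(y)\,dy.$$

Suppose $|\alpha_0+1/\varepsilon|>R$. On the range of integration, $\phi_0'$ then has constant sign and $|\phi_0'|\ge\varepsilon\phi_0/2$. Hence $|\Gamma'(0)|\ge\varepsilon G(\alpha)/2\ge c\varepsilon^2$. On the other hand, keeping the events $A_n$ fixed gives

$$\Gamma(s)\ge\Gamma(0)+2s\sum_na^n\mathsf P(A_n)m_n-s^2\sum_na^{2n}\mathsf P(A_n),$$

so $\Gamma'(0)=2\sum_na^n\mathsf P(A_n)m_n$. Since $\mathsf P(A_n)=O(\varepsilon a^{-n})$, the Cauchy–Schwarz inequality shows that the next iteration increases $G$ by at least

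$$\sum_n\mathsf P(A_n)m_n^2\ge\frac{\Gamma'(0)^2}{4\sum_na^{2n}\mathsf P(A_n)}\ge c\varepsilon^3a^{-M}.$$

As $G=O(\varepsilon)$, some iterate with $i=O(a^M\varepsilon^{-2})$ satisfies $|\alpha_0+1/\varepsilon|\le R$. From then on, $G=\varepsilon\Lambda(\chi(-1)+O(\varepsilon))$. This proves the upper bound on $i$ and also

$$J(0)-J^*=\varepsilon\Lambda\big(\chi(-1)-\chi(0)+O(\varepsilon)\big).$$

*Lower bound.* By (14), halving this gap requires $|\varepsilon\alpha_0|\ge c$. Lemma 4 gives $|\alpha_M^i|=O(i\varepsilon)$. Since $\alpha_0=a^{-M}\alpha_M+O(1)$, we get $|\varepsilon\alpha_0^i|=O(\varepsilon+i\varepsilon^2a^{-M})$. Hence $i\ge ca^M\varepsilon^{-2}$. ∎

**Remark 1.** Suppose the first run is forced to end after age $H<N-1$. The same proof applies with $M=H$, and $\Lambda$ changes by $O(5^{-H})$. After $O(5^H\varepsilon^{-2})$ iterations, the excess over the unrestricted optimum $J^*$ is then a fraction $O(5^{-H}+\varepsilon)$ of $J(0)-J^*$. For $\varepsilon=cN^{-3/2}$, a sufficiently large constant time-out thus reduces the halving time from $\Theta(N^35^N)$ to $O(N^3)$.

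## 5 CONCLUSIONS

For unstable scalar plants, the convergence theorem of Molin and Hirche has no polynomial quantitative version, even for triangular or Gaussian noise and initializations close to the optimum in their Lyapunov function. The delay is caused by estimates for very long silences, which contribute almost nothing to the cost. In an explicit example it also occurs from the linear predictor, with exact order $5^N\varepsilon^{-2}$, and a time-out removes it.

We do not claim that the exponent $2/9$ is sharp, and our results do not cover $|a|\le1$. Whether a time-out gives a polynomial bound for general log-concave densities is left open.

## APPENDIX: PROOF OF THEOREM 1

**Choice of parameters.** Relate $\lambda$ to a threshold $\theta$ by

$$\lambda=\theta^2+\sum_{n\ge0}\mathsf E(\theta^2-S_n^2)^+. \tag{15}$$

Since $\phi_n\le a^{-n}$, the right side is continuous and increasing in $\theta$, and is at most $C\theta^3$ for $\theta\ge1$. In case (a), choose $\lambda_0$ so that $\theta\ge\max\{1,3/(a-1)\}$. In case (b), set $\theta=3d/(a-1)$ and define $\lambda$ by (15). Take $\theta_n=\theta$ and

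$$\varepsilon=t/K,\qquad n_0=\lfloor\log_a(1/\varepsilon)\rfloor,\qquad M=\lfloor t^{1-\gamma}/K\rfloor,\qquad N\ge4t^{-2/3}.$$

Here $K$ comes from Lemma 5. The constants obtained below for (H1) and (H3) do not depend on $K$, so this choice is not circular.

Call run $\tau$ *early* if $\tau+1<N/2$. Set $\alpha_n^0=\varepsilon a^n$ for $n\le M$ in every early run, and set all other entries to zero. Then $V(\alpha^0)\le\varepsilon$. By Lemma 2, all iterates satisfy $|\alpha_n|\le\varepsilon a^n$, and the runs that are not early keep zero bias.

We need two facts about the noise. First, let $\psi_n$ be the density of $a^{-n}S_n$. There is $c_*\in(0,1)$, depending only on $a$, such that on $[-c_*,c_*]$

$$\psi_n\ge c_*\quad(n\ge0),\qquad\psi_n''\le-c_*\quad(n\ge2). \tag{16}$$

The first bound holds because $\psi_n$ is even, unimodal and $1$-Lipschitz, with uniformly bounded variance. For $n\ge2$, the Fourier transform $\prod_{j\le n}\hat\phi(a^{-j}\xi)$ of $\psi_n$ is non-negative, is at most $C(1+|\xi|)^{-6}$, and is at least $1/2$ on a fixed neighborhood of zero. Hence $\psi_n''(0)\le-c$ and $|\psi_n'''|\le C$, which gives the second bound.

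Second, consider thresholds $\theta_n'=\theta+O(t)$. An excursion of $|S_n|$ above its threshold can end only through a noise value of modulus at least $(a-1)\theta-O(t)$. This is impossible in case (a) and has probability $O(t^9)$ at each age in case (b). Therefore

$$\mathsf P\big(|S_j|>\theta_j'\text{ and }|S_n|\le\theta_n'\text{ for some }j<n\le M\big)=O(t^8). \tag{17}$$

**Step 1: the thresholds are nearly constant.** We show that every $\alpha$ with $|\alpha_n|\le ta^n$ in all runs satisfies

$$\rho_k=\theta^2+O(t)\qquad\text{for }0\le k\le N-1-\lceil t^{-3/5}\rceil. \tag{18}$$

Put $D_j=\rho_{N-1-j}-\theta^2$ for $0\le j<N$, and $D_j=0$ for $j<0$. By Lemma 1, $D_j=O(1)$. Let $p_n=\mathsf P(|S_n|\le\theta)=O(a^{-n})$ and

$$u_j=D_j+\sum_{n\ge0}p_nD_{j-1-n}.$$

Run $N-1-j$ has ages $n<j$ and $r_n=\theta^2+D_{j-1-n}$. We compare its value $G$ with

$$\tilde G=\sum_{n<j}\big[\mathsf E(\theta^2-S_n^2)^++p_nD_{j-1-n}\big].$$

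For a lower bound, use the trigger that is silent while $|S_n|\le\theta$ and $n\le\log_a(1/t)$. Its silence events are symmetric, so the bias costs at most $\sum_{n\le\log_a(1/t)}p_n\alpha_n^2=O(t)$. The omitted ages contribute $O(t)$. Together with (17), this gives $G\ge\tilde G-O(t)$.

For an upper bound, use (6) and

$$\mathsf E(\theta^2+D-S_n^2)^+\le\mathsf E(\theta^2-S_n^2)^++p_nD+|D|\,\mathsf P(|S_n^2-\theta^2|\le|D|).$$

The last term is $O(a^{-n}D^2)$. By (4) and (15), the two bounds give

$$-O\Big(\sum_{n\ge0}a^{-n}D_{j-1-n}^2\Big)\le u_j\le O(t+a^{-j}). \tag{19}$$

We recover $D$ from $u$ by the generating function method of renewal theory. Put $P(z)=1+\sum_np_nz^{n+1}$ and $\pi_n=p_{n-1}-p_n$, where $p_{-1}=1$. Then

$$(1-z)P(z)=\sum_{n\ge0}\pi_n(1-z^{n+1}).$$

Unimodality gives $\pi_{n+1}\ge\mathsf P(\theta/a<|S_n|\le\theta)\ge0$. Apply (16) at the least $n$ with $\theta a^{-n}\le c_*$ and at its successor. This shows that two consecutive $\pi_n$ are at least $c$. For $|z|\le1$ we have

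$$\operatorname{Re}(1-z^l)\ge\tfrac12|1-z^l|^2,\qquad|1-z|\le|1-z^l|+|1-z^{l+1}|.$$

It follows that $|P(z)|\ge c|1-z|$. Also $P(1)\ge1$, and $P'=O(1)$ on $|z|\le\sqrt a$. Hence $1/P=O(1)$ on the closed unit disc, and then also on a disc of radius $1+1/K_2$ for some $K_2=O(1)$. By Cauchy's estimate, the coefficients $v_l$ of $1/P$ satisfy

$$v_l=O\big((1+1/K_2)^{-l}\big),\qquad\sum_l|v_l|=O(1),\qquad D=v*u. \tag{20}$$

Backward induction in (3), using (6) and (15), shows $c_k\ge(N-k)\theta^2$. Thus all partial sums of $D$ are non-negative, and so are those of $u$. The upper bound in (19) now gives

$$\sum_{l\le j}|u_l|\le2\sum_{l\le j}u_l^+=O(1+jt).$$

By (20), the same bound holds for $\sum_{l\le j}|D_l|$. In particular, only $O(t^{-1/2})$ indices $j\le t^{-3/5}$ have $|D_j|>\sqrt t$.

By (19) and (20), there are an integer $L=O(\log(1/t))$ and $K_3=O(1)$ such that

$$|D_j|\le K_3\Big(t+\max_{1\le l\le L}D_{j-l}^2\Big)\qquad(j\ge L).$$

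By the preceding count, some $L$ consecutive indices below $t^{-3/5}$ have $|D_j|\le\sqrt t$. Induction gives $|D_j|\le2K_3t\le\sqrt t$ at all later indices. This proves (18).

**Step 2: the links do not break.** Fix an early run and let $i\le\varepsilon a^M/(4R)$. Hypothesis (H1) follows from (18), because $M+\lceil t^{-3/5}\rceil+1\le N/2$. By Lemma 1, each entry moves by at most $R$ per iteration, so

$$\alpha_M^i\ge\tfrac34\varepsilon a^M,\qquad|\alpha_{M+1}^i|\le\tfrac14\varepsilon a^M.$$

Thus $|b_{M+1}|\ge\varepsilon a^M/2\ge1/t$, which is (H2). Hypothesis (H3) holds with $F=c_*$, by (16), $|\alpha_n|\le\varepsilon a^n$ and $\varepsilon a^{n_0}\ge1/a$.

For $0\le b\le2$ we have $g_n(b)\le\theta^2\mathsf P(w<2-(a-1)\theta)<t/20$. Hence $B_n>2$. For $n\le n_0$ we always have $|b_n|\le2\varepsilon a^n\le2<B_n$. For $n_0<n\le M$, the bound $|b_n|\le B_n$ holds initially and is preserved by Lemma 5.

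Therefore $|b_n|\le(a-1)\theta$ for all $1\le n\le M$ throughout these iterations. For $n\le M$, it follows that

$$\alpha_n^i=a^{n-M}\alpha_M^i-\sum_{j=n+1}^Ma^{n-j}b_j\ge\tfrac12\varepsilon a^n-\theta. \tag{21}$$

**Step 3: the cost stays high.** Let $n_1$ be the least age with $\varepsilon a^{n_1}\ge2(\theta+1)$. Then $2\le n_1\le M$, and (21) and Lemma 2 give $1\le\alpha^i_{n_1}=O(1)$. Statement (18) also applies to $\alpha\equiv0$, so $\bar r_n=\theta^2+O(t)$ for $n\le M$. Consider the even function

$$x\mapsto\mathsf E\big(\bar r_{n_1}-(S_{n_1}-x)^2\big)^+=\int(\bar r_{n_1}-y^2)^+\phi_{n_1}(x+y)\,dy.$$

By (16), its second derivative on $[0,\alpha^i_{n_1}]$ is at most $-ca^{-3n_1}$. Using (6) at all other ages, we obtain

$$G(\bar r,\alpha^i)\le\sum_n\mathsf E(\bar r_n-S_n^2)^+-ca^{-3n_1}.$$

For zero bias, use the trigger that is silent while $S_n^2\le\bar r_n$ and $n\le M$. By (17),

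$$G(\bar r,0)\ge\sum_n\mathsf E(\bar r_n-S_n^2)^+-O(t^7+a^{-M}).$$

Since $a^{n_1}=O(1/t)$, there is $K_4=O(1)$ such that every early run satisfies

$$G(\bar r,0)-G(\bar r,\alpha^i)\ge t^3/K_4.$$

By Lemma 1, the optimal $T$ in any run satisfies $\mathsf E(T-\tau)\le\ell$, where $\ell=1+2Ra/(a-1)$. Moreover, $c_\tau=\bar c_\tau$ for all runs that are not early. Backward induction in (7) now yields

$$c_\tau-\bar c_\tau\ge\frac{t^3}{K_4\ell}\Big(\frac N2-\tau-1\Big)^+.$$

Taking $\tau=-1$ and using $J^*\le J(0)$, we conclude that

$$J(\alpha^i)-J^*\ge\frac{t^3N}{2K_4\ell}\qquad\text{for all } i\le\frac{\varepsilon a^M}{4R}.$$

In case (a), all constants are independent of $t$. Choose $t=(C\eta)^{1/3}$ with $C\ge\max\{2K_4\ell,512\}$. Then $4t^{-2/3}\le\eta^{-2/9}$, and $\varepsilon a^M/(4R)\ge\exp(c\eta^{-2/9})$ for small $\eta$.

In case (b), the constants are polylogarithmic in $1/t$. Choose $t=\eta^{1/4}$. For small $\eta$ we then have $t^3/(2K_4\ell)\ge\eta$, $4t^{-2/3}\le\eta^{-2/9}$ and $\varepsilon a^M/(4R)\ge\exp(\eta^{-c})$. Also $\lambda\le C\theta^3\le\log^2(1/\eta)$.

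In both cases $V(\alpha^0)\le t\le\eta^{1/4}$ for small $\eta$. ∎
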